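\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}

\title{Network Feedback Passivation of Vector-Valued Agents\\ with Few Scalar Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much relative sensing is needed to passivize a multi-agent system through its network. We consider $n$ agents with outputs in $\R^d$ and nonzero scalar passivity indices of positive sum. Each edge of a multigraph measures one component of a relative output, in a direction that the designer chooses knowing the indices. Gains are unrestricted. Recovering all relative outputs takes $d$ edge-disjoint spanning trees, hence $d(n-1)$ sensors. We prove that with one passive-short agent, passivation is possible for all such indices if and only if the multigraph is $d$-edge-connected. For $d\ge2$, the worst-case number of freely placed sensors is then exactly $\lceil dn/2\rceil$. In the plane, with $s\ge1$ passive-short agents, it is exactly $n+s-1$. For even $d$ and under a parity condition on the degrees, we also give a sufficient connectivity condition for any set of passive-short agents. The design is illustrated on a ring of planar vehicles with one scalar sensor per link.
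\end{abstract}

\section{Introduction}\label{sec.Intro}
Passivity allows a large network to be certified from properties of its parts, which has made it a standard tool in cooperative control \cite{Arcak}. Its equilibrium-independent versions \cite{Hines,Burger} also identify the limit of the network as the solution of a network optimization problem, for scalar \cite{Burger} and for vector-valued agents \cite{MIMO}.

Agents with a shortage of passivity fit into this theory after a regularization. In \cite{Jain}, each agent feeds back its own output. Sharf and Zelazo \cite{SZ} showed that relative outputs can be enough. For scalar agents with passivity indices $\rho_i$ on a connected graph, they proved that some edge gains $\beta$ make $\diag(\rho)+\E\diag(\beta)\E^T$ positive definite exactly when $\sum_i\rho_i>0$. Later, passivation through a network matrix motivated a study of structural rank \cite{BCZ}. Compensation between agents with input-feedforward indices was examined in \cite{Su}, and matrix-valued indices were used in \cite{Ru} to passivize a system only along its deficient directions.

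The vehicles and robots that motivate \cite{SZ} usually move in the plane or in space. Applying that design to each of $d$ coordinates takes $d(n-1)$ scalar relative measurements. Matrix-valued edge gains \cite{Trinh} do not lower this number, as long as the measurements must detect every disagreement. That task requires $d$ edge-disjoint spanning trees of scalar sensors \cite{Whiteley}, which are guaranteed by edge connectivity $2d$ \cite{NW}. We ask whether passivation can do with less. To our knowledge, this question has not been raised. We obtain three results.

First, with one passive-short agent, a multigraph of scalar sensors can passivize all nonzero indices of positive sum if and only if it is $d$-edge-connected (Theorem \ref{thm.Main}). The sensing directions depend on the indices, and the saving is impossible otherwise. Second, for even $d$, any set of passive-short agents can be handled on a $d$-edge-connected multigraph, provided that every two of them are joined by $2d$ edge-disjoint paths and the other agents have even degree (Theorem \ref{thm.Several}). Third, for freely placed sensors and $d\ge2$, we determine the least number of sensors within a factor of $3/2$ for every such index vector (Theorem \ref{thm.Count}). We find its worst case exactly in the plane, and for one passive-short agent in every dimension $d\ge2$ (Theorem \ref{thm.Worst}).

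Three ideas are borrowed from other fields. Nearly dependent linear forms are used as in the approximate matrix multiplication algorithms of \cite{Bini,Schonhage}. Our inductions use the splitting-off theorems of Lov\'asz and Mader \cite{Lovasz,Mader}. For odd $d$, a bilinear system is solved over the reals by Varchenko's argument for hyperplane arrangements \cite{Varchenko}.

Section \ref{sec.Model} sets up the model, and Section \ref{sec.Design} contains the results and their proofs. Section \ref{sec.Case} works out an example, and Section \ref{sec.Conc} lists what remains open.

\paragraph*{Notations}
A graph $\G=(\V,\EE)$ may have parallel edges. Loops appear only inside inductive proofs. Edges are oriented arbitrarily. The incidence matrix has $\E_{ie}=1$ and $\E_{je}=-1$ for $e=(i,j)$, and zeros elsewhere; a loop has a zero column. For $\emptyset\ne A\subsetneq\V$, the cut $\delta(A)$ consists of the edges with exactly one end in $A$. The graph is \emph{$d$-edge-connected} if every cut has at least $d$ edges. For a family $F=(F_e)$ of scalars, vectors or matrices, we write $\dv(F)_i=\sum_e\E_{ie}F_e$. Products of families are taken edge by edge. For $w\in\R^{\V}$, the family $(w_iI)_{i\in\V}$ is denoted $wI$. Norms are Euclidean or spectral.

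\section{Passivity and Scalar Relative Sensing}\label{sec.Model}
We consider $n\ge2$ agents $\Sigma_i$, $i\in\V$, with inputs $u_i\in\R^d$ and outputs $y_i\in\R^d$, expressed in common axes.

\begin{assump}\label{assump.1}
For each steady-state input-output pair $(\mathrm u_i,\mathrm y_i)$ of $\Sigma_i$, some storage function $S_i$ satisfies
\begin{align}\label{eq.Index}
\dot S_i\le(u_i-\mathrm u_i)^T(y_i-\mathrm y_i)-\rho_i\|y_i-\mathrm y_i\|^2.
\end{align}
The index vector $\rho$ is \emph{admissible}: its entries are nonzero, at least one is negative, and $\sigma=\sum_i\rho_i>0$.
\end{assump}

Let $\V_-$ and $\V_+$ be the sets of agents with negative and positive index. We call the agents in $\V_-$ \emph{short}.

Following rigidity theory \cite{Whiteley}, a \emph{$k$-frame} is a family $c=(c_e)_{e\in\EE}$ of vectors in $\R^k$. It defines a map $C_c:\R^{kn}\to\R^{\EE}$ by
\begin{align*}
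(C_cy)_e=c_e^T(y_i-y_j),\qquad e=(i,j).
\end{align*}
Each edge carries one scalar sensor, and a $d$-frame lists the sensing directions. A link that measures several components is modeled by parallel edges. The readings are $\zeta=C_cy$, and the regularization term $\frac12\sum_e\beta_e\zeta_e^2$ of \cite{SZ} corresponds to the feedback
\begin{align}\label{eq.Feedback}
u=v-C_c^T\diag(\beta)C_cy,
\end{align}
where $v$ is a new input. Its success is decided by the condition
\begin{align}\label{eq.Kernel}
Q(y):=\sum_i\rho_i\|y_i\|^2>0\quad\text{for all }0\ne y\in\ker C_c.
\end{align}

\begin{prop}\label{prop.Kernel}
If \eqref{eq.Kernel} holds, then for all sufficiently large uniform gains the matrix $H=\diag(\rho)\otimes I+C_c^T\diag(\beta)C_c$ is positive definite. In that case, the agents with the feedback \eqref{eq.Feedback} are output-strictly passive from $v$ to $y$ at every steady state.

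If \eqref{eq.Kernel} fails, consider the agents $\dot y_i=-\rho_iy_i+u_i$. No feedback $u=v+\Phi(C_cy)$, with $\Phi$ a causal operator and $\Phi(0)=0$, makes them output-strictly passive from rest.
\end{prop}

\begin{proof}
The first claim is Finsler's lemma. Indeed, if unit vectors with $y^THy\le0$ existed for arbitrarily large gains, they would accumulate at a unit vector of $\ker C_c$ with $Q\le0$. Summing \eqref{eq.Index} and inserting \eqref{eq.Feedback} gives
\begin{align*}
\textstyle\sum_i\dot S_i\le(v-\mathrm v)^T(y-\mathrm y)-(y-\mathrm y)^TH(y-\mathrm y),
\end{align*}
which is output-strict passivity.

Now let $0\ne\bar y\in\ker C_c$ have $Q(\bar y)\le0$. The trajectory $y(t)=\bar y\sin t$ gives zero readings, so it solves the closed loop with $v_i=\dot y_i+\rho_iy_i$. Along it, $\int_0^\pi v^Ty\,dt=\frac\pi2Q(\bar y)\le0$, although $y\ne0$.
\end{proof}

\begin{defn}
The pair $(\G,\rho)$ is \emph{passivizable in $\R^d$} if some $d$-frame on $\G$ satisfies \eqref{eq.Kernel}.
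\end{defn}

By Proposition \ref{prop.Kernel}, the impossibility results below also apply to nonlinear, dynamic and centralized controllers that use the same readings. We may take all $c_e$ to be unit vectors, since rescaling a nonzero vector or replacing a zero vector does not enlarge $\ker C_c$.

A frame is \emph{rigid} if $\ker C_c$ contains only the consensus vectors $y_1=\cdots=y_n$. A graph has a rigid $d$-frame if and only if it contains $d$ edge-disjoint spanning trees \cite{Whiteley}. Rigidity is what a design needs if it ignores the values of the indices.

\begin{prop}\label{prop.Blind}
Fix $o\in\V$. A $d$-frame satisfies \eqref{eq.Kernel} for every admissible $\rho$ with $\V_-=\{o\}$ if and only if it is rigid.
\end{prop}

\begin{proof}
On consensus vectors, $Q(y)=\sigma\|y_o\|^2$. If the frame is not rigid, some $y\in\ker C_c$ has $y_g\ne y_o$ for some $g$. Subtracting a consensus vector, we may assume $y_g=0$. Then $Q(y)<0$ when $\rho_o=-1$, $\rho_g=2$, and the other indices are small and positive.
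\end{proof}

\section{Sensor Design and Network Passivation}\label{sec.Design}
Throughout this section, $\rho$ is admissible and $o\in\V_-$ is fixed. Instead of recovering all relative outputs, we will compare the short agents with one weighted average of the others, and do so only approximately.

\subsection{Measuring a Weighted Average}
We attach a zero-sum vector $w^r\in\R^{\V}$ to each $r\in\V_-$. For $r\ne o$, it equals $1$ at $r$, $-1$ at $o$, and $0$ elsewhere. The vector $w^o$ equals $\rho_i$ at each $i\in\V_+$, $-\sum_{i\in\V_+}\rho_i$ at $o$, and $0$ elsewhere.

Put $k=\lfloor d/2\rfloor$, and split the coordinates of $\R^d$ into three blocks of sizes $k$, $d-2k$ and $k$. Empty blocks are ignored.

\begin{prop}\label{prop.Degenerate}
Suppose that for every $\eta>0$ there are $d$-frames $c$ and $f^r$, $r\in\V_-$, with the following property. Each matrix $M_i^r=\dv(f^rc^T)_i$ is block upper triangular, and its block diagonal part is within $\eta$ of $w_i^rI$. Then $(\G,\rho)$ is passivizable in $\R^d$.
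\end{prop}

\begin{proof}
Given $\eta$, let $D=\diag(I_k,\epsilon I_{d-2k},\epsilon^2I_k)$. Conjugating $M_i^r$ to $D^{-1}M_i^rD$ keeps its diagonal blocks and multiplies the blocks above them by $\epsilon$ or $\epsilon^2$. Choose $\epsilon>0$ so that $\|D^{-1}M_i^rD-w_i^rI\|\le2\eta$ for all $i$ and $r$.

Use the sensing directions $Dc_e$. If $y\in\ker C_{Dc}$, then
\begin{align*}
0=\sum_eD^{-1}f_e^r\,(C_{Dc}y)_e=\sum_iD^{-1}M_i^rDy_i,
\end{align*}
so $\|\sum_iw_i^ry_i\|\le2\eta\sqrt n\,\|y\|$.

Suppose that \eqref{eq.Kernel} fails for all these frames. Letting $\eta\to0$, compactness gives a unit vector $y$ with $Q(y)\le0$ and $\sum_iw_i^ry_i=0$ for all $r$. These equations say that all short agents have output $y_o$, and that $y_o$ is the $\rho$-weighted average of the outputs in $\V_+$. Hence
\begin{align*}
Q(y)=\sum_{i\in\V_+}\rho_i\|y_i-y_o\|^2+\sigma\|y_o\|^2>0,
\end{align*}
a contradiction.
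\end{proof}

To use this result, write $c_e=(a_e,x_e,p_e)$ and $f_e=(q_e,z_e,b_e)$. Here $a,b,p,q$ are $k$-frames, and the scalars $x_e,z_e$ are present only for odd $d$. Then
\begin{align}\label{eq.Blocks}
fc^T=\begin{bmatrix}qa^T&xq&qp^T\\ za^T&xz&zp^T\\ ba^T&xb&bp^T\end{bmatrix}.
\end{align}
The three blocks below the diagonal must have zero divergence. We begin with the corner block $ba^T$.

\subsection{Balanced Pairs of Frames}
In this subsection and the next, $k$ is any positive integer. A \emph{stress} of a $k$-frame $a$ is an element of
\begin{align*}
Z(a)=\ker C_a^T=\{z\in\R^{\EE}:\dv(za)=0\}.
\end{align*}
If $a$ is rigid, then $z\mapsto\dv(za)$ maps onto the space of all zero-sum families of vectors in $\R^k$, and $\dim Z(a)=|\EE|-k(n-1)$.

Let $\hat C_a$ be $C_a$ with the columns of one vertex deleted. The frame is rigid exactly when $\det(\hat C_a^T\hat C_a)\ne0$. The orthogonal projector onto $Z(a)$ is then
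\begin{align}\label{eq.Projector}
P_a=I-\hat C_a(\hat C_a^T\hat C_a)^{-1}\hat C_a^T,
\end{align}
a continuous rational function of $a$. We apply $P_a$ to a frame by applying it to each of the $k$ coordinates.

\begin{defn}
A pair $(a,b)$ of $k$-frames is \emph{balanced} if both frames are rigid and $\dv(ba^T)=0$.
\end{defn}

The equation says that each coordinate of $b$ is a stress of $a$, or equivalently that each coordinate of $a$ is a stress of $b$. The orientation of the edges is immaterial, since reversing $e$ can be offset by negating $b_e$.

To \emph{pinch} a set of edges is to add one vertex $\nu$ and replace each edge $(i,j)$ of the set by $(i,\nu)$ and $(\nu,j)$. We carry any edge family through a pinch by copying its value to both halves. This keeps its divergence at the old vertices, and gives divergence zero at $\nu$.

\begin{prop}\label{prop.Pinch}
Let $(a,b)$ be balanced, and let a set of at least $k$ edges be given. Arbitrarily close to $(a,b)$ there is a balanced pair that remains balanced when the set is pinched.
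\end{prop}

\begin{proof}
Choose $k$ edges of the set. Perturb $a$ to a frame $a'$ whose vectors on these edges form a basis, and put $b'=P_{a'}b$. Rigidity is an open condition and $b'\to b$ as $a'\to a$, so $(a',b')$ is balanced for a small perturbation. Repeat this with the roles exchanged, using a perturbation small enough to keep the first basis. Both frames now form bases on the chosen edges.

After the pinch, the divergence condition still holds. Let $y$ lie in the kernel of either new frame. Adding the equations of the two halves of an edge gives the equation of the original edge. So $y$ takes one value $\xi$ on all old vertices. Then $y_\nu-\xi$ is orthogonal to a basis, and $y_\nu=\xi$.
\end{proof}

\begin{prop}\label{prop.Balanced}
Every $2k$-edge-connected graph has a balanced pair of $k$-frames.
\end{prop}

\begin{proof}
By a theorem of Lov\'asz \cite[\S6]{Lovasz} (see also \cite{Frank}), every $2k$-edge-connected graph can be built from a single vertex by two operations: adding an edge, possibly a loop, and pinching $k$ existing edges. On a single vertex, every pair is balanced. An added edge receives $a_e=b_e=0$. A pinch is handled by Proposition \ref{prop.Pinch}.
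\end{proof}

\subsection{The Middle Coordinate}
For odd $d$, the middle entry of \eqref{eq.Blocks} calls for stresses $x\in Z(b)$ and $z\in Z(a)$ with prescribed $\dv(xz)$. This system is bilinear, and we need a real solution. We first solve an abstract version.

\begin{prop}\label{prop.Real}
Let $X_i$, $i\in\V$, be finite-dimensional real vector spaces. Let $\Lambda$ be a subspace of $\bigoplus_iX_i$, with annihilator $\Lambda^\perp\subseteq\bigoplus_iX_i^*$. Suppose that for every $\emptyset\ne A\subsetneq\V$, the form $\sum_{i\in A}\langle x_i,z_i\rangle$ is not identically zero on $\Lambda\times\Lambda^\perp$. Let $w\in\R^{\V}$ have sum zero, with $w_i>0$ for all $i\ne o$. Then some $x\in\Lambda$ and $z\in\Lambda^\perp$ satisfy $\langle x_i,z_i\rangle=w_i$ for all $i$.
\end{prop}

\begin{proof}
The hypothesis says that no projection onto $\bigoplus_{i\in A}X_i$, with $\emptyset\ne A\subsetneq\V$, maps $\Lambda$ into itself. In particular, each $X_i$ is nonzero. Ordered bases of the $X_i$ identify their sum with $\R^J$, where $J$ is a disjoint union of blocks $J_i$. For $K\subseteq J$, let $\Pi_K$ be the coordinate projection.

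We claim that for suitable bases, no $\Pi_K$ with $\emptyset\ne K\subsetneq J$ preserves $\Lambda$. For one $K$, the bases with $\Pi_K\Lambda\not\subseteq\Lambda$ form a Zariski-open subset of a real vector space. Finitely many nonempty sets of this kind have a common point, so it suffices to show that each is nonempty.

If $K$ is a union of blocks, this is the hypothesis. Otherwise $K$ contains a nonempty proper part of some $J_i$. Suppose that $\Pi_K$ preserves $\Lambda$ for all bases, and fix one choice of bases. Given distinct $j,j'\in J_i$, reorder the basis of $X_i$ so that vector $j$ occupies a position in $K$ and vector $j'$ does not. Then swap these two vectors. In the fixed coordinates, the two resulting projections differ by $\Pi_{\{j\}}-\Pi_{\{j'\}}$. So this map preserves $\Lambda$, as does its square $\Pi_{\{j,j'\}}$. Summing over all pairs shows that $\Pi_{J_i}$ preserves $\Lambda$, contrary to the hypothesis. The claim follows.

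For such bases, the matroid of the coordinate functionals on $\Lambda$ is connected, and $|J|\ge2$. Pick $j_0\in J_o$. The equations $x_j=0$, $j\ne j_0$, cut the affine space $\{x\in\Lambda:x_{j_0}=1\}$ into relatively open regions. By Zaslavsky's theorem \cite{Zaslavsky}, the number of bounded regions is the beta invariant of the matroid. By Crapo's theorem \cite{Crapo}, this invariant is positive for a connected matroid with at least two elements. So a bounded region exists. It is a point if $\dim\Lambda=1$.

Choose numbers $\omega_j$ with $\sum_{j\in J_i}\omega_j=w_i$ for all $i$, and $\omega_j>0$ for all $j\ne j_0$. As in \cite{Varchenko}, maximize $\sum_{j\ne j_0}\omega_j\log|x_j|$ over the bounded region. This function tends to $-\infty$ at the boundary, so it has a maximizer $x$ in the region. Put $z_j=\omega_j/x_j$ for every $j\in J$.

By stationarity, $z$ annihilates the vectors of $\Lambda$ whose $j_0$-coordinate vanishes. It also annihilates $x$, as $\sum_j\omega_j=0$. Hence $z\in\Lambda^\perp$, and $\sum_{j\in J_i}x_jz_j=w_i$.
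\end{proof}

\begin{prop}\label{prop.Odd}
Let $\G$ be $(2k+1)$-edge-connected, and let $w$ be as in Proposition \ref{prop.Real}. Then there are a balanced pair $(a,b)$ of $k$-frames and stresses $x\in Z(b)$, $z\in Z(a)$ with $\dv(xz)=w$.
\end{prop}

\begin{proof}
We first find a balanced pair such that, for every $\emptyset\ne A\subsetneq\V$, the form
\begin{align}\label{eq.CutForm}
\sum_{i\in A}\dv(xz)_i=x^TD_Az
\end{align}
is not identically zero on $Z(b)\times Z(a)$. Here $D_A$ is diagonal, with entries $\pm1$ on $\delta(A)$ and $0$ elsewhere.

Parametrize balanced pairs by pairs $(a,g)$ of $k$-frames, through $b=P_ag$. Let $\Omega_A$ be the set of $(a,g)$ for which $a$ and $b$ are rigid and $P_bD_AP_a\ne0$. It is Zariski-open by \eqref{eq.Projector}. To see that it is nonempty, take $e\in\delta(A)$. The graph $\G-e$ is $2k$-edge-connected, so it has a balanced pair. Extend the pair by $a_e=b_e=0$ and take $g=b$. The indicator vector of $e$ is a stress of both frames, and it gives the value $\pm1$ in \eqref{eq.CutForm}. Therefore the finitely many sets $\Omega_A$ have a common point. We fix the corresponding pair $(a,b)$.

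For a vertex $i$, equip $\R^{\delta(i)}$ with the nondegenerate form $\langle x,z\rangle_i=\sum_e\E_{ie}x_ez_e$. Define the subspaces
\begin{align*}
\mathcal A_i&=\{(a_e^T\xi)_{e\in\delta(i)}:\xi\in\R^k\},\\
\mathcal B_i&=\{(b_e^T\xi)_{e\in\delta(i)}:\xi\in\R^k\}.
\end{align*}
Both have dimension $k$, since the kernel of a rigid frame contains no nonzero vector supported at $i$. They are orthogonal, since $\dv(ba^T)_i=0$. The form thus induces a perfect pairing between
\begin{align*}
X_i=\mathcal B_i^\perp/\mathcal A_i\quad\text{and}\quad X_i^*=\mathcal A_i^\perp/\mathcal B_i.
\end{align*}
These spaces have dimension $|\delta(i)|-2k$, so $\sum_i\dim X_i=2(|\EE|-kn)$.

A stress $x\in Z(b)$ restricts to an element of $\mathcal B_i^\perp$ at every vertex. This gives a linear map $Z(b)\to\bigoplus_iX_i$, whose image we call $\Lambda$. If $x$ is in its kernel, there are vectors $\xi_i$ with $x_e=a_e^T\xi_i=a_e^T\xi_j$ on each edge $e=(i,j)$. By rigidity, all $\xi_i$ are equal. The kernel is therefore the $k$-dimensional span of the coordinates of $a$, and
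\begin{align*}
\dim\Lambda=|\EE|-k(n-1)-k=|\EE|-kn.
\end{align*}
By symmetry, the image of $Z(a)$ in $\bigoplus_iX_i^*$ has the same dimension. It annihilates $\Lambda$, because $\sum_i\dv(xz)_i=0$. Comparing dimensions, it equals $\Lambda^\perp$.

Our choice of $(a,b)$ gives the hypothesis of Proposition \ref{prop.Real}. Lifting the vectors it provides to $Z(b)$ and $Z(a)$ yields $\dv(xz)_i=w_i$ for all $i$.
\end{proof}

\subsection{Connectivity Conditions for Passivation}
We can now prove the main result. Call an admissible $\rho$ \emph{tight} if $\sigma\le\rho_i$ for all $i\in\V_+$. This means that the shortage cannot be covered if any agent of $\V_+$ is left out.

\begin{thm}\label{thm.Main}
Let $d\ge1$, let $\G$ have $n\ge2$ vertices, and let $o\in\V$. The following are equivalent.
\begin{itemize}
\item[i)] $\G$ is $d$-edge-connected.
\item[ii)] $(\G,\rho)$ is passivizable in $\R^d$ for every admissible $\rho$ with $\V_-=\{o\}$.
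\item[iii)] $(\G,\rho)$ is passivizable in $\R^d$ for some tight $\rho$ with $\V_-=\{o\}$.
\end{itemize}
\end{thm}

\begin{proof}
Assume i), and write $w=w^o$. If $d=1$, take $c_e=1$ for all $e$, which is a rigid frame. Let $d\ge2$ and $k=\lfloor d/2\rfloor$. For even $d$, take a balanced pair $(a,b)$ from Proposition \ref{prop.Balanced}. For odd $d$, take $a,b,x,z$ from Proposition \ref{prop.Odd}.

Since $a$ and $b$ are rigid and $w$ has sum zero, we can solve $\dv(qa^T)=wI$ for $q$ row by row, and $\dv(bp^T)=wI$ for $p$ column by column. By \eqref{eq.Blocks}, each $\dv(fc^T)_i$ is now block upper triangular with block diagonal part $w_iI$. Proposition \ref{prop.Degenerate} gives ii).

Tight vectors exist, for instance $\rho_o=\frac32-n$ with all other entries $1$. So ii) implies iii).

Assume iii), with a frame $c$, and suppose $|\delta(A)|<d$ for some cut. We may assume $o\in A$. Choose a unit vector $\xi$ orthogonal to $c_e$ for all $e\in\delta(A)$. Put $y_i=\xi$ on $A$ and $y_i=0$ elsewhere. Then $C_cy=0$, while tightness gives $Q(y)=\sigma-\sum_{i\notin A}\rho_i\le0$. This contradicts \eqref{eq.Kernel}.
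\end{proof}

\begin{rem}
For $d=1$, condition i) is the connectivity assumed in \cite{SZ}. For $d=2$ a ring suffices, and for $d=3$ so does any $3$-edge-connected cubic graph. For large $n$, these two designs leave about half of the $d(n-1)$ relative degrees of freedom unmeasured.
\end{rem}

Several short agents must also be compared with each other. The next theorem shows that the same sensors can serve both purposes, even when the short agents are far apart.

\begin{thm}\label{thm.Several}
Let $d$ be even, let $\G$ be $d$-edge-connected, and let $\rho$ be admissible. Suppose that every vertex of $\V_+$ has even degree, and that every two vertices of $\V_-$ are joined by $2d$ edge-disjoint paths. Then $(\G,\rho)$ is passivizable in $\R^d$.
\end{thm}

\begin{proof}
Let $d=2k$. We use Mader's theorem \cite{Mader,Frank}. It concerns a vertex $\nu$ of even degree in a connected graph, meeting no loop and no cut edge. It states that the edges at $\nu$ can be paired, and each pair $\{i,\nu\},\{\nu,j\}$ replaced by $\{i,j\}$, without changing the maximum number of edge-disjoint paths between any two other vertices.

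Remove the vertices of $\V_+$ in this way, one at a time, first deleting any loops at the vertex being removed. Degree parities and $d$-edge-connectivity are preserved, so the theorem applies at each step. We end with a $2d$-edge-connected graph $\G_0$ on $\V_-$. Thus $\G$ is obtained from $\G_0$ by adding loops and pinching sets of at least $k$ edges.

Fix $\eta>0$. On each graph of this sequence, we construct a balanced pair $(a,b)$ of $k$-frames, together with $k$-frames $p$ and $b^r$, $r\in\V_-\setminus\{o\}$, such that
\begin{align}\label{eq.Invariant}
\begin{split}
&\dv(bp^T)=0,\qquad\dv(b^ra^T)=0,\\
&\|\dv(b^rp^T)_i-w_i^rI\|<\eta\quad\text{for all }i.
\end{split}
\end{align}
Reversing an edge is offset by negating $b$ and all $b^r$ on it.

On $\G_0$, Proposition \ref{prop.Balanced} gives a balanced pair $(c,f)$ of $d$-frames. Write $c=(a,p)$, and let $b$ consist of $k$ coordinates of $f$. Deleting coordinates from a rigid frame leaves it rigid, as one sees by padding a kernel vector with zeros. So $(a,b)$ is balanced and $\dv(bp^T)=0$. Since $c$ is rigid, we can solve $\dv(b^rc^T)_i=w_i^r[\,0\;\;I\,]$ for $b^r$. This gives \eqref{eq.Invariant}.

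An added loop receives zero vectors. Before a pinch, replace $(a,b)$ by a nearby pair $(a',b')$ from Proposition \ref{prop.Pinch}. Replace $p$ by $P_{b'}p$, and $b^r$ by $P_{a'}b^r$. The equations in \eqref{eq.Invariant} hold by construction, and the strict inequalities hold by continuity. Copying the frames through the pinch preserves all of them.

On $\G$, solve $\dv(b\tilde p^T)=w^oI$ for $\tilde p$. Replace $p$ by $p+t\tilde p$, with $t>0$ small enough to keep the inequalities in \eqref{eq.Invariant}. The frame $b^o=b/t$ then satisfies $\dv(b^oa^T)=0$ and $\dv(b^op^T)=w^oI$. Finally, solve $\dv(q^ra^T)=w^rI$ for each $r\in\V_-$. The frames $c=(a,p)$ and $f^r=(q^r,b^r)$ meet the requirements of Proposition \ref{prop.Degenerate}.
\end{proof}

\subsection{The Number of Sensors}
Suppose now that sensors may be placed between any two agents. Let $N_d(\rho)$ be the least number of edges of a graph $\G$ on $\V$ for which $(\G,\rho)$ is passivizable in $\R^d$.

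For $d\ge2$ and $\ell\ge2$, there is a $d$-edge-connected graph with $\ell$ vertices and $\lceil d\ell/2\rceil$ edges. For $d=2$ it is a cycle. For $d=3$ it is a triple edge if $\ell=2$, a triangle with two doubled edges if $\ell=3$, and Harary's graph \cite{Harary} if $\ell\ge4$. Adding spanning cycles gives the other values of $d$.

\begin{thm}\label{thm.Count}
Let $d\ge2$, and let $\rho$ be admissible with $s$ negative entries. Let $m$ be the least number of positive entries whose sum exceeds $\sum_{i\in\V_-}|\rho_i|$. Then
\begin{align*}
N_d(\rho)&\le ds+\lceil d(m-1)/2\rceil,\\
N_d(\rho)&\ge\max\{ds,\ \lfloor d(s+m-1)/2\rfloor+1\}.
\end{align*}
The ratio of the two bounds is at most $3/2$. For $d=2$ and $s=1$, both equal $m+1$.
\end{thm}

\begin{proof}
Join the short agents by a tree with $d$ coordinate sensors on each link. This uses $d(s-1)$ sensors. On their kernel, the short agents enter $Q$ as one agent $o$ with index $\sum_{i\in\V_-}\rho_i$. Apply Theorem \ref{thm.Main} to this agent and the $m$ agents of largest index, using $\lceil d(m+1)/2\rceil$ sensors. The remaining agents have positive indices and need no sensors. This proves the upper bound.

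Conversely, let a frame with $N$ edges satisfy \eqref{eq.Kernel}. No nonzero kernel vector is supported on $\V_-$, so $N\ge ds$. Let $T_i$ be the orthogonal projector onto the span of the directions at agent $i$. For the same reason, $T_i=I$ for $i\in\V_-$.

For every $\xi\ne0$, the vector $y_i=T_i\xi$ is a nonzero element of the kernel. Hence $\sum_i\rho_iT_i$ is positive definite, and taking traces gives
\begin{align*}
\sum_{i\in\V_+}\rho_i\rank T_i>d\sum_{i\in\V_-}|\rho_i|.
\end{align*}
The right side is at least $d$ times the sum of the $m-1$ largest indices, and each rank is at most $d$. So the ranks on $\V_+$ add up to more than $d(m-1)$. It follows that $2N\ge\sum_i\rank T_i>d(s+m-1)$.

Lastly, the upper bound is at most $\frac12ds+\frac12(d(s+m-1)+1)$, which gives the ratio.
\end{proof}

\begin{thm}\label{thm.Worst}
For $1\le s<n$, let $N_d(n,s)$ be the maximum of $N_d(\rho)$ over admissible $\rho\in\R^n$ with $s$ negative entries. Then
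\begin{align*}
N_d(n,1)=\lceil dn/2\rceil\ \ (d\ge2),\qquad N_2(n,s)=n+s-1.
\end{align*}
\end{thm}

\begin{proof}
Both upper bounds follow from Theorem \ref{thm.Count}, as $m\le n-s$. For $s=1$ and a tight $\rho$, Theorem \ref{thm.Main} forces every degree to be at least $d$. This proves the first formula.

For the second, put $h=n-s-1$. Give the short agents index $-1$, and give $h$ \emph{weak} agents index $1/n$. Give the last agent $g$ the positive index that makes $\sigma=1/(2n)$. Consider a frame of unit vectors satisfying \eqref{eq.Kernel}.

Each connected component of the graph has positive index sum, since a vector that is constant on it and zero elsewhere lies in the kernel. A component without $g$ would thus consist of weak agents, as $h/n<1$. Its sum would exceed $\sigma$, which is impossible. So the graph is connected. For each weak agent $i$, choose an edge $e(i)$ leading to a vertex that is closer to $\V_-\cup\{g\}$.

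Consider the vectors $y$ with $y_g=0$, with $y_i\in\R c_{e(i)}$ for weak $i$, and with arbitrary values on $\V_-$. They form a space of dimension $2s+h=n+s-1$. With fewer sensors, it contains a nonzero kernel vector $y$. If $e(i)$ joins the weak agent $i$ to $j$, then
\begin{align*}
\|y_i\|=|c_{e(i)}^Ty_i|=|c_{e(i)}^Ty_j|\le\|y_j\|.
\end{align*}
By induction on the distance, $\|y_i\|\le Y:=\max_{r\in\V_-}\|y_r\|$ for all weak $i$. In particular $Y>0$, and $Q(y)\le(h/n-1)Y^2<0$. This contradicts \eqref{eq.Kernel}.
\end{proof}

\begin{rem}
As $N_2(n,2)=n+1$, a ring cannot always passivize two short planar agents. So Theorem \ref{thm.Main} does not extend unchanged to several short agents. Also, the number $2d$ in Theorem \ref{thm.Several} cannot be lowered. For odd $n>2d+1$, take a $(2d-1)$-edge-connected graph with $((2d-1)n+1)/2$ edges. It has one vertex of degree $2d$. If all other agents are short, Theorem \ref{thm.Count} requires $d(n-1)$ edges, which is more than the graph has.
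\end{rem}

\section{Case Studies}\label{sec.Case}
Consider planar vehicles with velocities $y_i=(y_i^{(1)},y_i^{(2)})$ and dynamics $\dot y_i=-\rho_iy_i+u_i$, for $i=0,\ldots,n-1$. Vehicle $0$ is the only short one, like a drowsy driver in the traffic example of \cite{SZ}. The sensors form a ring with edges $(i,i+1)$, taken modulo $n$.

Here $a_e=b_e=1$ is a balanced pair. Our construction gives the directions
\begin{align*}
c_{(i,i+1)}=(1,\tau p_i),\qquad p_i=p_0+\rho_1+\cdots+\rho_i,
\end{align*}
where $p_0$ is arbitrary and $\tau>0$ is small. All sensors point almost along the first axis. So when the readings vanish, the first components of the velocities nearly agree. In the sum of all readings, the first components cancel and $-\tau\sum_iw_i^oy_i^{(2)}$ remains. The one redundant sensor therefore reveals the weighted average needed for the second component.

For an explicit design, take $n=3$ and $\rho=(-1,\gamma,\gamma)$ with $\frac12<\gamma\le1$. Treating the two axes separately takes four sensors. We use the three directions $(1,-t)$, $(1,0)$ and $(1,t)$ on the edges $(0,1)$, $(1,2)$ and $(2,0)$, with $t\ne0$ and a uniform gain $\beta>0$.

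The form $y^THy$ is unchanged if we swap vehicles $1$ and $2$ and reflect the second axis. It therefore splits into two parts. For $y_0=(\alpha,0)$ and $y_{1,2}=(\phi,\pm\psi)$, it equals
\begin{align*}
-\alpha^2+2\gamma(\phi^2+\psi^2)+2\beta(\phi-\alpha-t\psi)^2.
\end{align*}
For $y_0=(0,\alpha)$ and $y_{1,2}=(\pm\phi,\psi)$, it equals
\begin{align*}
-\alpha^2+(2\gamma+4\beta)\phi^2+2\gamma\psi^2+2\beta(\phi-t\psi+t\alpha)^2.
\end{align*}
In each case, write $\alpha$ as a linear combination of the other three squared quantities and apply the Cauchy--Schwarz inequality. We find that $H$ is positive definite exactly when
\begin{align*}
\frac{1+t^2}{2\gamma}+\frac1{2\beta}&<1,\\
\frac1{2\gamma}+\frac1{t^2}\Big(\frac1{2\beta}+\frac1{2\gamma+4\beta}\Big)&<1.
\end{align*}
So a suitable gain exists if and only if $t^2<2\gamma-1=\sigma$. For $\gamma=3/4$, $t=1/2$ and $\beta=9$, the two left sides are $8/9$ and $224/225$, and three sensors passivize the network.

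The example also shows the price of the saving. The angles between the sensors must shrink as $\sigma\to0$, and the two inequalities force $\beta>\gamma/\sigma^2$.

\section{Conclusion}\label{sec.Conc}
We studied network-only passivation of agents in $\R^d$ with scalar indices and scalar relative sensors. For one short agent, directions that ignore the indices need $d$ edge-disjoint spanning trees. Directions adapted to the indices need only $d$ edges across every cut. For $d\ge2$ and large networks, this saves about half of the sensors. For several short agents, we gave a sufficient condition in even dimension under a parity assumption, and the exact worst-case sensor count in the plane.

We have not characterized all graphs that can passivize several short agents, nor found the worst-case count for general $s$ when $d\ge3$. Our general constructions also give no bound on the gains. The trade-off between the number of sensors, the gains and the tolerance to misalignment is a natural next question.

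\end{document}
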